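\documentclass{amsart}
\usepackage{amssymb,amsmath,mathrsfs}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kr}{\boxtimes}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\psdrank}{psdrank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\Vect}{vec}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\col}{col}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
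\numberwithin{equation}{section}

\title[Kronecker Rank Three and PSD Rank of Maximal Order]
{Separable Hermitian Tensors of Kronecker Rank Three Can Have PSD Rank of Maximal Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The psd rank of a separable Hermitian tensor is the least number of Kronecker products of positive semidefinite matrices that add up to it. If the factors may be arbitrary, one gets the Kronecker rank, which for two factors is the operator Schmidt rank. For $m\ge2$ factors of size $n$, the psd rank is at most $n^{2m}$, and it is known to be at most $2^{m-1}$ when the Kronecker rank is two. We prove that, for fixed $m$ and all large $n$, some separable tensors of Kronecker rank three have psd rank at least $c_mn^{2m}$, where $c_m>0$ is a very small constant. For $m=2$, this raises the best lower bound known to us from order $n$ to the optimal order $n^4$. The examples fill an open set of three-term decompositions, and for $m\ge3$ they can be chosen to satisfy Kruskal's uniqueness condition. This shows a limit of the flattening method of Dressler, Nie and Yang. For every $\eps>0$ and all large $n$, we also give explicit tensors whose psd rank is at least $(1-\eps)n^{2m}$ and whose Kronecker rank is bounded in terms of $m$ and $\eps$.
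\end{abstract}

\maketitle

\section{Introduction}

Hermitian tensors describe the mixed states of composite quantum systems. Let $m\ge2$ and let $n_1,\ldots,n_m$ be positive integers. A complex array $\cH=(\cH_{i_1\ldots i_mj_1\ldots j_m})$, with $1\le i_k,j_k\le n_k$, is a \emph{Hermitian tensor} if exchanging $(i_1,\ldots,i_m)$ and $(j_1,\ldots,j_m)$ conjugates its entries. These tensors form a real vector space $\C^{[n_1,\ldots,n_m]}$ of dimension $(n_1\cdots n_m)^2$. We read the first $m$ labels as a row index and the last $m$ as a column index, and so identify $\cH$ with a Hermitian matrix. The $m$ factors of the underlying space $\C^{n_1}\otimes\cdots\otimes\C^{n_m}$ are called \emph{modes}. Background can be found in \cite{DNY,NY}.

\subsection{PSD ranks and Kronecker ranks}

Let $\kr$ be the Kronecker product. We are concerned with decompositions
\begin{equation}\label{eq:dec}
\cH=\sum_{i=1}^s B_1^i\kr\cdots\kr B_m^i,\qquad B_j^i\in\C^{n_j\times n_j}.
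\end{equation}

\begin{definition}[\cite{NY}]
If all $B_j^i$ are positive semidefinite (psd), then \eqref{eq:dec} is a \emph{psd decomposition}. A tensor that has one is \emph{separable}, and the least possible $s$ is its \emph{psd rank}, written $\psdrank(\cH)$.
\end{definition}

In quantum information this number is called the separable rank \cite{DDN} or the mixed separable rank \cite{GLS}. Determining it is a problem posed by Nie and Yang \cite[Problem~7.3]{NY}. Carath\'eodory's theorem gives
\begin{equation}\label{eq:cara}
\psdrank(\cH)\le(n_1\cdots n_m)^2 .
\end{equation}

Dressler, Nie and Yang \cite[Section~4]{DNY} approach the psd rank through the flattening
\[
\bT(\cH):=\sum_{i=1}^s\Vect(B_1^i)\otimes\cdots\otimes\Vect(B_m^i)\in\C^{n_1^2\times\cdots\times n_m^2}.
\]
Its tensor rank is the least $s$ in \eqref{eq:dec} when the $B_j^i$ are unrestricted. We call it the \emph{Kronecker rank} of $\cH$. For $m=2$ it is the operator Schmidt rank. They prove that, for $m\ge3$, a short psd decomposition with generic factors is the unique rank decomposition of $\bT(\cH)$, so it can be recovered by ordinary tensor decomposition. Their hypothesis is on the psd rank, whereas the quantity one computes is $\rank\bT(\cH)$. This raises the question of how much a small Kronecker rank says about the psd rank.

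In rank two it says a great deal. Cariello \cite{Car} showed that a psd matrix of Kronecker rank two is separable, and the following is a quantitative version.

\begin{theorem}[{\cite[Theorem~2]{DDN}}]\label{thm:two}
Suppose that a psd matrix has the form
\[
\sum_{a_1,\ldots,a_{m-1}=1}^2 B_1^{a_1}\kr B_2^{a_1a_2}\kr\cdots\kr B_m^{a_{m-1}}
\]
with Hermitian factors. Then it has an expression of the same form with psd factors.
\end{theorem}

Suppose $\rank\bT(\cH)\le2$, and view $\cH$ in the real tensor product of the spaces of Hermitian matrices. All its matrix flattenings have rank at most two, so successive rank factorizations put $\cH$ in the above form. Hence, for separable $\cH$,
\begin{equation}\label{eq:two}
\rank\bT(\cH)\le2\quad\Longrightarrow\quad\psdrank(\cH)\le2^{m-1}.
\end{equation}

Less is known in rank three. Skowronek \cite{Sko} gave an example of psd rank four. For diagonal matrices, the psd rank is the nonnegative rank of the array of diagonal entries \cite{DN}, and slack matrices of polygons show that it is unbounded \cite{DDN,DSPC}. With \cite{FRT}, they give psd rank at least $\sqrt{2n}$ in $\C^{[n,n]}$. Diagonal examples in this space can never exceed $n$. Recently, Vantalon and Macris \cite{VM} proved that the largest psd rank at Kronecker rank three in $\C^{[2,n]}$ is exactly $n+1$. We know of no superlinear lower bound in the literature for $m=2$ and rank three. With no restriction on the Kronecker rank, Chen and Djokovi\'c \cite{CD} showed by counting dimensions that some separable tensors in $\C^{[n,\ldots,n]}$ need on the order of $n^{2m-1}$ terms if all $B_j^i$ must have rank one. For the psd rank, the same count gives the order $n^{2m-2}$.

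\subsection{Contributions}

We show that the passage from rank two to rank three takes the largest psd rank from a constant to the order of the general bound \eqref{eq:cara}.

Our main result is Theorem~\ref{thm:main}. There is an absolute constant $C$ such that, for all $m\ge2$ and all $n_1,\ldots,n_m\ge Cm$, some separable $\cH\in\C^{[n_1,\ldots,n_m]}$ satisfies
\[
\rank\bT(\cH)=3,\qquad \psdrank(\cH)\ge\prod_{j=1}^m\Big\lfloor\frac{n_j}{Cm}\Big\rfloor^2 .
\]
For fixed $m$, the bound is optimal up to a constant factor by \eqref{eq:cara}, and three cannot be replaced by two by \eqref{eq:two}. In particular, the largest separable rank of a state of operator Schmidt rank three on $\C^n\otimes\C^n$ is $\Theta(n^4)$. The conclusion holds on a nonempty open set of three-term decompositions with Hermitian factors. Thus neither genericity of such a decomposition nor, for $m\ge3$, its uniqueness improves the order in \eqref{eq:cara}.

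The constant $C$ from our proof is very large. Our second result, Theorem~\ref{thm:sharp}, trades it for a larger Kronecker rank. For every $\eps>0$ and all sufficiently large $n_j$, we construct explicit separable tensors whose psd rank is at least $(1-\eps)(n_1\cdots n_m)^2$ and whose Kronecker rank is bounded in terms of $m$ and $\eps$ alone.

The main construction starts from a single Kronecker product $\Sigma$ with many nonzero entries. We surround $\Sigma$ by constraints that force each term of a decomposition to contribute to only a few of these entries. As in the range criterion \cite{Hor}, the constraints are linear relations between product vectors. In order to reach rank three, we arrange them in a block matrix whose off-diagonal blocks are single Kronecker products. This only allows us to compare parts of a vector that are uncorrelated, and the main difficulty is to make sure that these parts are nonzero simultaneously. We achieve this with a matrix of fixed size, obtained from an expander of large girth.

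Section~\ref{sec:pre} collects elementary facts. Section~\ref{sec:lift} converts block matrices of the above kind into tensors of Kronecker rank three. Section~\ref{sec:main} constructs the block matrix and proves the main theorem. Section~\ref{sec:sharp} gives the explicit family, and Section~\ref{sec:end} lists open questions.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

We write $[n]=\{1,\ldots,n\}$. The standard unit vectors are $e_p$, and $E_{pq}=e_pe_q^T$. The superscripts $T$ and $*$ stand for the transpose and the conjugate transpose, and $X\preceq Y$ means that $Y-X$ is psd. The submatrix of $X$ with rows in $S$ and columns in $S'$ is $X[S,S']$. For an analytic matrix function $F(\tau)$, its coefficient of $\tau^2$ at the origin is $[\tau^2]F$. A \emph{product vector} is a Kronecker product of $m$ vectors, one for each mode, and it may be zero.

\subsection{Separable cones}

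Let $\cW\subseteq\C^{[n_1,\ldots,n_m]}$ be the real span of the Kronecker products of real symmetric matrices. Let $\sS\subseteq\cW$ be the cone of sums of Kronecker products of real psd matrices, and let $\inter\sS$ be its interior in $\cW$. Every diagonal matrix with nonnegative entries lies in $\sS$.

Suppose $-D_j\preceq X_j\preceq D_j$ for all $j$. The standard identity
\begin{equation}\label{eq:dom}
\begin{split}
&D_1\kr\cdots\kr D_m\pm X_1\kr\cdots\kr X_m\\
&\qquad=2^{1-m}\sum_{\substack{\omega\in\{-1,1\}^m\\ \omega_1\cdots\omega_m=\pm1}}(D_1+\omega_1X_1)\kr\cdots\kr(D_m+\omega_mX_m)
\end{split}
\end{equation}
shows that the left side is separable, and that it lies in $\sS$ if all the matrices are real. Taking $D_j=I$, we see that $I\in\inter\sS$ and that $I$ is interior to the separable cone in $\C^{[n_1,\ldots,n_m]}$. If $\sigma\in\inter\sS$, then $\sigma-\gamma I\in\sS$ for some $\gamma>0$. Hence $\sigma$ is also interior to the separable cone.

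\subsection{Block separability}

Suppose each $[n_j]$ is partitioned into $b$ nonempty blocks, labelled $1,\ldots,b$. We write $P[i,l]$ for the blocks of a matrix and $x[i]$ for those of a vector. For $P_j\in\C^{n_j\times n_j}$, let $P_1\circ\cdots\circ P_m$ be the block matrix whose $(i,l)$ block is
\[
P_1[i,l]\kr\cdots\kr P_m[i,l].
\]
It is the principal submatrix of $P_1\kr\cdots\kr P_m$ on the indices whose $m$ block labels agree.

\begin{definition}
A matrix $G$ is \emph{block separable} if it is a sum of terms $P_1\circ\cdots\circ P_m$ with complex psd factors. The least number of terms is $\psdrank_\circ(G)$. If $G$ is such a sum with real psd factors, it is \emph{block separable over $\R$}.
\end{definition}

For $b=1$ we recover separability and the psd rank, so the next two lemmas apply to those as well.

\begin{lemma}\label{lem:closed}
For every $s$, the block separable matrices with $\psdrank_\circ(G)\le s$ form a closed set.
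\end{lemma}

\begin{proof}
Each term $P_1\circ\cdots\circ P_m$ of $G$ is psd, so $\prod_j\tr P_j[i,i]\le\tr G$ for every $i$. If this product is zero, we may replace block row and block column $i$ of every $P_j$ by zero, without changing the term. Otherwise, we multiply them by positive numbers $\lambda_j$ with $\prod_j\lambda_j=1$, so that the $m$ traces become equal. After this, all factors are bounded in terms of $\tr G$. The claim follows by passing to convergent subsequences.
\end{proof}

For $x=(x_1,\ldots,x_m)$ with $x_j\in\C^{n_j}$, let $w(x)$ be the vector with blocks $x_1[i]\kr\cdots\kr x_m[i]$. The vectors $w(x)$ are exactly those whose blocks are all product vectors, and
\[
(x_1x_1^*)\circ\cdots\circ(x_mx_m^*)=w(x)w(x)^* .
\]
We call an expression $G=\sum_\nu w_\nu w_\nu^*$ with vectors of this kind a \emph{pure decomposition}. All $w_\nu$ then lie in $\range G$.

\begin{lemma}\label{lem:pure}
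Let $P_1\circ\cdots\circ P_m$ be a term in a decomposition of $G$ with psd factors, and let $x_j\in\range P_j$ for all $j$. Then a positive multiple of $w(x)$ occurs in a pure decomposition of $G$.
\end{lemma}

\begin{proof}
For small $\delta>0$, each $P_j$ is the sum of $\delta x_jx_j^*$ and a psd matrix. Split all remaining psd matrices into matrices of rank one, and expand.
\end{proof}

\section{From block matrices to Kronecker rank three}\label{sec:lift}

This section reduces our task to finding a block matrix of the following kind with large $\psdrank_\circ$.

\begin{definition}\label{def:simple}
A real symmetric block matrix $G$ is \emph{simple} if it satisfies two conditions.
\begin{enumerate}
\item[(i)] Each off-diagonal block is a Kronecker product of $m$ real matrices, one for each mode.
\item[(ii)] Each diagonal block has the form $X_1\kr\cdots\kr X_m+Y_1\kr\cdots\kr Y_m$, where the factors are real psd and $X_j=Y_j$ for all but at most two $j$.
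\end{enumerate}
\end{definition}

We use a degeneration of the kind familiar from border rank \cite{Bini}. For a tuple $A=(A_1(\tau),\ldots,A_m(\tau))$ of real symmetric analytic matrix functions, put
\[
F(\tau):=A_1(\tau)\kr\cdots\kr A_m(\tau),\qquad \rho(A):=[\tau^2]F\in\cW .
\]
Then $\rho(A)$ is a limit of sums of three Kronecker products, since
\begin{equation}\label{eq:limit}
\rho(A)=\lim_{h\to0}\frac{F(h)+F(-h)-2F(0)}{2h^2}.
\end{equation}
We first realize an approximation of $G$ as a principal submatrix of some $\rho(A)$. We then make the whole matrix separable, one mode at a time.

\subsection{Adding one mode}

For $k\in[m]$, let $\pi_k(X)$ be the principal submatrix of $X\in\cW$ on the indices whose block labels agree in modes $1,\ldots,k$. Thus $\pi_1$ is the identity, and $\pi_m$ takes $\kr$ to $\circ$.

The space $\cW$ has a basis consisting of the matrices
\begin{equation}\label{eq:basis}
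X=(E_{p_1q_1}+E_{q_1p_1})\kr\cdots\kr(E_{p_mq_m}+E_{q_mp_m}),
\end{equation}
one for each choice of the sets $\{p_j,q_j\}\subseteq[n_j]$, where $p_j=q_j$ is allowed. These matrices have disjoint supports. Let $J_j=J_j(X)$ be the set formed by the block labels of $p_j$ and $q_j$. Then
\begin{equation}\label{eq:survive}
\pi_k(X)\ne0\quad\Longleftrightarrow\quad J_1=\cdots=J_k .
\end{equation}

Fix $k\ge2$. For $Y\in\cW$, let $Y_{\ne}$ be the part of its expansion that uses the basis elements with $J_1\ne J_k$. Let $\Pi$ be the diagonal projection onto the indices whose block labels in modes $1$ and $k$ differ.

\begin{lemma}\label{lem:absorb}
If $Y=Y_{\ne}$, there is a constant $C_Y\ge0$ such that
\[
Y+C_Y(N^{-1}I+N\Pi)\in\sS\qquad\text{for all }N\ge1 .
\]
If $Y$ uses only basis elements with $J_1\cap J_k=\emptyset$, then $Y+C_Y\Pi\in\sS$ for some $C_Y\ge0$.
\end{lemma}

\begin{proof}
It suffices to treat $Y=\pm X$, with $X$ as in \eqref{eq:basis}. We apply \eqref{eq:dom} with $D_j=a_jE_{p_jp_j}+a_j^{-1}E_{q_jq_j}$, where $a_j>0$. Let $D$ be the Kronecker product of the $D_j$. It is diagonal, and $D\pm X\in\sS$.

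If $J_1\cap J_k=\emptyset$, take all $a_j=1$. Then $D\le2^m\Pi$ entrywise.

Otherwise $J_1\cap J_k=\{i\}$, and $J_j$ has two elements for some $j\in\{1,k\}$. We may assume that $p_j$ has label $i$. Take $a_j=N^{-1}$ in this mode, and let the other weights be $1$. If a nonzero diagonal entry of $D$ has equal labels in modes $1$ and $k$, then both are $i$, so the entry is at most $2^mN^{-1}$. Every other entry is at most $2^mN$. Hence $D\le2^m(N^{-1}I+N\Pi)$ entrywise.
\end{proof}

We call the tuple $A$ \emph{$k$-good} if every $A_j(0)$ is positive definite, every off-diagonal block of $A_1(\tau)$ is $\tau^2$ times a constant matrix, and $\pi_k(\rho(A))\in\pi_k(\inter\sS)$.

\begin{lemma}\label{lem:step}
Let $2\le k\le m$. For every $k$-good tuple $A$, there is a $(k-1)$-good tuple $\tilde A$ with $\pi_k(\rho(\tilde A))=\pi_k(\rho(A))$.
\end{lemma}

\begin{proof}
Let $0<\eps\le1$ and $N\ge1$. We change only modes $1$ and $k$. For block labels $i\ne i'$ and $l\ne l'$, put
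\begin{align*}
\tilde A_1[i,i]&=e^{-Ni\tau}A_1[i,i], &
\tilde A_1[i,i']&=\eps^{-1}A_1[i,i'],\\
\tilde A_k[l,l]&=e^{Nl\tau}A_k[l,l], &
\tilde A_k[l,l']&=\eps\, e^{N(l+l')\tau/2}\Big(1-\frac{N^2(l-l')^2\tau^2}{8}\Big)A_k[l,l'].
\end{align*}
Choose $c>0$ with $A_j(0)\succeq cI$ for all $j$. We have $\tilde A_1(0)=A_1(0)$, and $\tilde A_k(0)$ is a convex combination of $A_k(0)$ and its block diagonal part. So $\tilde A_j(0)\succeq cI$ for all $j$. The off-diagonal blocks of $\tilde A_1$ have the required form.

Write $\tilde\rho=\rho(\tilde A)$, and consider an entry in block $(i,i')$ of mode $1$ and block $(l,l')$ of mode $k$, where the labels may now coincide. If the entry belongs to $\pi_k(\tilde\rho)$, then $(l,l')=(i,i')$. For $i=i'$ the two exponentials cancel. For $i\ne i'$ the new scalar factors multiply to $1+O(\tau)$, while $A_1[i,i']$ is divisible by $\tau^2$. Hence $\pi_k(\tilde\rho)=\pi_k(\rho(A))$.

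Next we expand $\tilde\rho$ in powers of $N$. The entries with $i\ne i'$ do not depend on $N$. For $i=i'$, the new scalar factor is
\[
1+N\Big(\frac{l+l'}{2}-i\Big)\tau+\frac{N^2}{2}(l-i)(l'-i)\tau^2+O(\tau^3),
\]
multiplied by $\eps$ if $l\ne l'$. Therefore
\[
\tilde\rho=R_0+NR_1+\eps NR_1'+N^2R_2,
\]
with matrices $R_0,R_1,R_1',R_2\in\cW$ that do not depend on $N$. Here $R_1$ collects the linear terms with $l=l'\ne i$, and $R_1'$ those with $l\ne l'$. These two do not depend on $\eps$ either. The matrices $R_1$ and $R_2$ use only basis elements with $J_1\cap J_k=\emptyset$, and $R_1'$ uses only elements with $J_1\ne J_k$.

Let $Q_{j,i}$ be the projection onto block $i$ of mode $j$, and put $T_i=\sum_l(l-i)Q_{k,l}$. Then $2R_2$ is a sum over $i$ of Kronecker products, whose factors in modes $1$ and $k$ are
\[
Q_{1,i}A_1(0)Q_{1,i}\succeq cQ_{1,i},\qquad T_i\tilde A_k(0)T_i\succeq c(I-Q_{k,i}),
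\]
and whose other factors are $A_j(0)\succeq cI$. So $R_2-c'\Pi\in\sS$, where $c'=c^m/2$.

Choose $\sigma\in\inter\sS$ with $\pi_k(\sigma)=\pi_k(\rho(A))$, and $\gamma>0$ with $\sigma-\gamma I\in\sS$. Both are independent of $\eps$ and $N$. Put
\[
\tilde\sigma:=\sigma+(\tilde\rho-\sigma)_{\ne}=\sigma+(R_0-\sigma)_{\ne}+NR_1+\eps NR_1'+N^2R_2 .
\]
The difference $\tilde\rho-\tilde\sigma$ is the part of $\tilde\rho-\sigma$ with $J_1=J_k$. Since $\pi_k(\tilde\rho-\sigma)=0$, this part uses no basis element with $J_1=\cdots=J_{k-1}$, by \eqref{eq:survive}. Thus $\pi_{k-1}(\tilde\rho)=\pi_{k-1}(\tilde\sigma)$.

By Lemma~\ref{lem:absorb}, there are constants $C_1$, independent of $\eps$ and $N$, and $C_\eps$, independent of $N$, such that
\[
\tilde\sigma\in\sS+\Big(\gamma-\eps C_1-\frac{C_\eps}{N}\Big)I+\big((c'-\eps C_1)N^2-(C_1+C_\eps)N\big)\Pi .
\]
First choose $\eps$ with $\eps C_1<\min(\gamma,c')$. For large $N$ both coefficients are then positive, and so $\tilde\sigma\in\inter\sS$.
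\end{proof}

\subsection{The lifting theorem}

\begin{theorem}\label{thm:lift}
Let $G$ be simple and block separable over $\R$, with respect to partitions of $[n_1],\ldots,[n_m]$. Then there is a nonempty open set of tuples $(B_j^i)_{j\in[m],\,i\in[3]}$ of Hermitian matrices for which
\begin{equation}\label{eq:three}
\cH=\sum_{i=1}^3B_1^i\kr\cdots\kr B_m^i\in\C^{[n_1,\ldots,n_m]}
\end{equation}
is separable and $\psdrank(\cH)\ge\psdrank_\circ(G)$.
\end{theorem}

\begin{proof}
For $i\ne l$, write $G[i,l]=Z_1^{il}\kr\cdots\kr Z_m^{il}$, with $Z_j^{li}=(Z_j^{il})^T$. For $\delta>0$, put
\[
A_1[i,l]=\tau^2\delta^{1-m}Z_1^{il},\qquad A_j[i,l]=\delta Z_j^{il}\quad(j\ge2).
\]
Write a diagonal block $G[i,i]$ as in Definition~\ref{def:simple}, and choose two distinct modes $j,j'$ outside which the factors agree. Put
\[
A_j[i,i]=X_j+\tau^2Y_j,\qquad A_{j'}[i,i]=Y_{j'}+\tau^2X_{j'},
\]
and use the common factor in each other mode. Then $\pi_m(\rho(A))=G$.

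Now add $\eta(1+\tau^2)I$ to every $A_j$, where $\eta>0$. This replaces $G$ by a matrix $G_\eta$ that does not depend on $\delta$ and tends to $G$ as $\eta\to0$. The matrix $G_\eta-G-m\eta^mI$ is block diagonal, and its blocks are sums of Kronecker products of real psd matrices. Since $G\in\pi_m(\sS)$, we get $G_\eta\in\pi_m(\inter\sS)$. By Lemma~\ref{lem:closed}, we can fix $\eta$ so that
\[
\psdrank_\circ(G_\eta)\ge s:=\psdrank_\circ(G).
\]
For small $\delta$, all $A_j(0)$ are positive definite, and the tuple is $m$-good.

Applying Lemma~\ref{lem:step} for $k=m,\ldots,2$, we reach a tuple $\tilde A$ such that $\rho=\rho(\tilde A)$ lies in $\inter\sS$ and $\pi_m(\rho)=G_\eta$. A psd decomposition of $\rho$ restricts to a decomposition of $G_\eta$, so $\psdrank(\rho)\ge s$.

By Lemma~\ref{lem:closed}, the interior points of the separable cone with psd rank at least $s$ form an open set. It contains $\rho$. By \eqref{eq:limit}, it also contains a tensor of the form \eqref{eq:three}. Its preimage under the continuous map \eqref{eq:three} is the required set.
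\end{proof}

\section{Large psd rank at Kronecker rank three}\label{sec:main}

We now construct a simple block matrix with large $\psdrank_\circ$. The first two subsections build a scalar matrix that does not depend on the dimensions $n_j$.

\begin{definition}
Let $K$ be a real psd matrix with positive diagonal, indexed by a finite set $V$. Let $E$ be a set of two-element subsets of $V$, called pairs.
\begin{enumerate}
\item[(i)] The set $E$ is \emph{scattered} for $K$ if $K[e,f]$ has at most one nonzero entry whenever $e\ne f$ and each of $e,f$ is a singleton or a member of $E$.
\item[(ii)] An \emph{$E$-decomposition} of $K$ is a finite sum $K=\sum tt^*$ in which every vector $t\in\C^V$ satisfies $t_ut_v=0$ for all $\{u,v\}\in E$.
\end{enumerate}
\end{definition}

If $E$ is scattered and $\{u,v\}\in E$, then $K_{uv}=0$, as one sees from $e=\{u\}$ and $f=\{u,v\}$. Any $E$-decomposition yields one with real vectors, by taking real and imaginary parts.

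\subsection{Excluding a unit vector}

We use the following case of the construction of Ramanujan graphs.

\begin{theorem}[\cite{LPS}]\label{thm:lps}
For infinitely many $N$, there is a $6$-regular graph on $N$ vertices whose girth is at least $\frac23\log_5N$ and whose adjacency eigenvalues are all at least $-2\sqrt5$.
\end{theorem}

The next proof tests decompositions against a truncated distance kernel. The positivity of the full kernel on trees goes back to Haagerup \cite{Haa}. A truncated distance kernel is used to bound factor width in \cite[Lemma~5.11]{DOC}, where the girth is so large that the relevant subgraphs are forests. Our supports can be larger than the girth, so we count non-backtracking walks instead, using the classical recursion for them \cite{ST}.

\begin{lemma}\label{lem:unit}
There are a finite set $V_0$, a real positive definite matrix $K_0$ indexed by $V_0$, a scattered set $E_0$, and an element $o\in V_0$ with the following property. The matrix $K_0$ has an $E_0$-decomposition, but no $E_0$-decomposition of $K_0$ contains a nonzero multiple of $e_o$.
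\end{lemma}

\begin{proof}
Let $\Gamma$ be a graph from Theorem~\ref{thm:lps}, with $N$ large. Let $V_0$ be its vertex set and $A$ its adjacency matrix. Let $R$ be the largest integer such that $2R$ is less than the girth. Then $\log N=O(R)$.

\smallskip\noindent\emph{Step 1: the set $E_0$.}
Call a pair of vertices a candidate if their distance is at least $3$. A row of $I+A$ has at most one nonzero entry on any candidate. Two distinct candidates $e,f$ are in conflict if $(I+A)[e,f]$ has two nonzero entries. These entries must lie in different rows and columns, so each candidate is in conflict with at most $7^2-1=48$ others.

Give the candidates independent uniform labels in $[0,1]$. Put a candidate into $E_0$ if its label is smaller than those of all candidates in conflict with it. Then $E_0$ is scattered for every psd matrix $\kappa I+A$. The event $e\in E_0$ has probability at least $1/49$. It depends on at most $49$ labels, and each label affects at most $49$ such events.

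A ball of radius $2$ has at most $37$ vertices, so a set of $s$ vertices contains at least $s(s-37)/2$ candidates. Among them, we can greedily choose at least a fraction $49^{-2}$ whose events depend on disjoint sets of labels. The probability that the set contains no pair of $E_0$ is therefore at most $\exp(-s(s-37)/(2\cdot49^3))$. For
\[
s=38+\lceil2\cdot49^3\ln N\rceil=O(R),
\]
this is less than $N^{-s}$. Hence we can fix $E_0$ so that every set of $s$ vertices contains one of its pairs. Every vector in an $E_0$-decomposition then has fewer than $s$ nonzero entries.

\smallskip\noindent\emph{Step 2: the matrix $5I+A$ has no $E_0$-decomposition.}
Put $W_{uv}=(-0.9)^{\dist(u,v)}$ if $\dist(u,v)\le R$, and $W_{uv}=0$ otherwise. We claim that, for large $N$,
\begin{equation}\label{eq:witness}
W[S,S]\succeq-0.05\,I\qquad\text{whenever }|S|\le s .
\end{equation}
Let $\Gamma'$ consist of $S$ and all paths of length at most $R$ between vertices of $S$. It has at most $M=s^2(R+1)=O(R^3)$ vertices. Let $A_\ell$ be the symmetric matrix that counts non-backtracking walks of length $\ell$ in $\Gamma'$, and let $D$ be the degree matrix of $\Gamma'$. Then
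\[
A_0=I,\qquad A_2=A_1^2-D,\qquad A_{\ell+1}=A_\ell A_1-A_{\ell-1}(D-I)\quad(\ell\ge2).
\]
By the choice of $R$, a non-backtracking walk of length at most $R$ is determined by its ends. A longer one is determined by its ends and its positions at times $R,2R,\ldots$. So the entries of $A_\ell$ are at most $M^{\ell/R}$. For large $N$ we have $0.9M^{1/R}\le0.95$. Then $Z(\theta)=\sum_\ell\theta^\ell A_\ell$ converges uniformly for $|\theta|\le0.9$, and the recursion gives
\[
Z(\theta)\big(I-\theta A_1+\theta^2(D-I)\big)=(1-\theta^2)I .
\]
Thus $Z(\theta)$ is symmetric, continuous and invertible on $[-0.9,0.9]$. Since $Z(0)=I$, it is positive definite there. On $S\times S$, the terms of $Z(-0.9)$ with $\ell\le R$ add up to $W[S,S]$. The remaining terms add up to a matrix of norm at most $20s\cdot0.95^R$, which tends to zero. This proves \eqref{eq:witness}.

It follows that $t^*(W+0.05I)t\ge0$ for each vector $t$ in an $E_0$-decomposition. On the other hand,
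\[
\tr\big((W+0.05I)(5I+A)\big)=N(5\cdot1.05-6\cdot0.9)<0 .
\]

\smallskip\noindent\emph{Step 3: a boundary point.}
The matrices that have an $E_0$-decomposition form a closed convex cone, because it is a finite sum of closed subcones of the psd cone. This cone contains $I$. It also contains $6I+A$, which is the sum of $(e_u+e_v)(e_u+e_v)^T$ over the edges. So there is a least $\kappa$ for which it contains $K_0:=\kappa I+A$, and $5<\kappa\le6$. As $2\sqrt5<5$, the matrix $K_0$ is positive definite.

Suppose that, for every $v$, some $E_0$-decomposition of $K_0$ contained a nonzero multiple of $e_v$. Averaging these decompositions would show that $K_0-\delta I$ is in the cone for some $\delta>0$. This contradicts the choice of $\kappa$, so the required element $o$ exists.
\end{proof}

\subsection{Forcing uncorrelated coordinates to be nonzero}

We fix the objects of Lemma~\ref{lem:unit} once and for all, and glue copies of them along one coordinate.

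\begin{lemma}\label{lem:glue}
There is an absolute constant $C_0$ with the following property. For every $p\ge1$, there are a real psd matrix $K$ with positive diagonal, indexed by a set $V$, an element $r\in V$, a set $E$ of pairs, and disjoint subsets $U_1,U_1',\ldots,U_p,U_p'$ of $V$, such that the following hold with $F_k=\{\{u,v\}:u\in U_k,\ v\in U_k'\}$.
\begin{enumerate}
\item[(i)] The sets $E,F_1,\ldots,F_p$ are disjoint, their union is scattered for $K$, and $|V|+|E|+\sum_k|F_k|\le C_0p$.
\item[(ii)] The matrix $K$ has an $E$-decomposition with real vectors, and $K_{rr}=1$.
\item[(iii)] If $t$ occurs in an $E$-decomposition of $K$ and $t_r\ne0$, then $t$ has a nonzero entry in each of the sets $U_k$ and $U_k'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $V_1=V_0\setminus\{o\}$. Choose $\lambda>0$ and a real square matrix $B$ with
\[
K_0[V_1,V_1]+BB^T=\lambda I .
\]
Let $K_0=\sum_a\xi_a\xi_a^T$ be an $E_0$-decomposition with real vectors. Define the linear form $\ell(x)=\gamma(K_0^{-1}x)_o$, where $\gamma=((K_0^{-1})_{oo})^{-1/2}$. Then
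\begin{equation}\label{eq:ell}
\sum_a\ell(\xi_a)^2=1,\qquad\sum_a\ell(\xi_a)\xi_a=\gamma e_o .
\end{equation}

The set $V$ indexes the coordinates of the vectors
\[
t=\big(t_r,(x^c,y^c,z^c)_{c\in[2p]}\big),\qquad x^c\in\C^{V_0},\quad y^c,z^c\in\C^{V_1}.
\]
We call $(x^c,y^c,z^c)$ the $c$-th copy. Consider the subspace defined by
\begin{equation}\label{eq:rel}
t_r=\ell(x^c),\qquad z^c=x^c|_{V_1}+By^c\qquad(c\in[2p]).
\end{equation}
A vector of this subspace is determined by its parts $x^c$ and $y^c$. Let $K$ be the sum of $tt^T$ over the following vectors of the subspace. All parts $x^c,y^c$ that are not mentioned are zero.
\begin{itemize}
\item For each $(a_1,\ldots,a_{2p})$ with $\mu:=\prod_c\ell(\xi_{a_c})\ne0$, take $x^c=\mu\,\xi_{a_c}/\ell(\xi_{a_c})$ for all $c$.
\item For each $c$ and each $a$ with $\ell(\xi_a)=0$, take $x^c=\xi_a$.
\item For each $c$ and each $v\in V_1$, take $y^c=e_v$.
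\end{itemize}
By \eqref{eq:ell}, the submatrix of $K$ on each copy is
\[
\begin{pmatrix}K_0&0&K_0[V_0,V_1]\\0&I&B^T\\K_0[V_1,V_0]&B&\lambda I\end{pmatrix}.
\]
The only other nonzero entries are $K_{rr}=1$, the entries $\gamma$ between $t_r$ and $x^c_o$, and the entries $\gamma^2$ between $x^c_o$ and $x^{c'}_o$ for $c\ne c'$.

Let $E$ consist of the pairs $\{x^c_u,x^c_v\}$ with $\{u,v\}\in E_0$ (type I) and the pairs $\{t_r,y^c_v\}$ (type II). Let $U_k$ and $U_k'$ be the coordinate sets of $z^{2k-1}$ and $z^{2k}$. The pairs in the sets $F_k$ are of type III. The bound in (i) is clear, and the list above proves (ii).

We check that the pairs are scattered. Say that two coordinates are joined if their entry of $K$ is nonzero. First compare a single coordinate with a pair.
\begin{itemize}
\item On the coordinates of $x^c$, each row of $K$ is a row of $K_0$ or is supported on $x_o^c$. So it has at most one nonzero entry on a pair of type I.
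\item A coordinate joined to $t_r$ is $t_r$ or some $x^c_o$. It is joined to no coordinate of any $y^{c'}$. This covers type II.
\item A coordinate joined to a coordinate of $z^c$ lies in copy $c$. This covers type III.
\end{itemize}
Next compare two distinct pairs.
\begin{itemize}
\item For types I and I in the same copy, we use that $E_0$ is scattered. In different copies, only the two coordinates with index $o$ can be joined.
\item For types II and II, the only nonzero entry is $K_{rr}$.
\item For types III and III, a nonzero entry comes from a common element, and there is at most one.
\item For two different types, one of the four coordinates is joined to neither member of the other pair. It is $y_v^c$ for types I and II, and $t_r$ for types II and III. For types I and III, it is a $z$-coordinate outside the copy of the pair of type I. The comparison of a single coordinate with a pair now applies.
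\end{itemize}

Finally, let $t$ occur in an $E$-decomposition of $K$, with $t_r\ne0$. Since $t\in\range K$, it satisfies \eqref{eq:rel}. Fix $c$. The pairs of type II give $y^c=0$, and $\ell(x^c)\ne0$ gives $x^c\ne0$. Restricting the decomposition to the coordinates of $x^c$ yields an $E_0$-decomposition of $K_0$. By Lemma~\ref{lem:unit}, the vector $x^c$ is not a multiple of $e_o$. Hence $z^c=x^c|_{V_1}\ne0$, which is (iii).
\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for all $m\ge2$ and $n_1,\ldots,n_m\ge Cm$. For all tuples $(B_j^i)$ in a nonempty open set of tuples of Hermitian matrices, the tensor
\[
\cH=\sum_{i=1}^3B_1^i\kr\cdots\kr B_m^i\in\C^{[n_1,\ldots,n_m]}
\]
is separable, the matrices $B_j^1,B_j^2,B_j^3$ are linearly independent for each $j$, and
\[
\rank\bT(\cH)=3,\qquad\psdrank(\cH)\ge\prod_{j=1}^m\Big\lfloor\frac{n_j}{Cm}\Big\rfloor^2 .
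\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:glue} with $p=2m$, and index the sets $U_k,U_k',F_k$ by $k=(j,h)\in[m]\times[2]$. A \emph{link} is a singleton of $V$, a pair in $E$, or a pair in some $F_k$. There are at most $2C_0m$ links. Put $C=8C_0$ and $L_j=\lfloor n_j/(Cm)\rfloor$. We can then partition $[n_j]$ into blocks of size at least $4L_j$, one for each link. In each block we fix two embeddings $\iota_1,\iota_2$ of $\C^{2L_j}$ onto disjoint sets of coordinates.

\smallskip\noindent\emph{Step 1: the block matrix.}
Split $[2L_j]$ into two halves $H_{j,1},H_{j,2}$ of size $L_j$. Let $P_{j,h}$ be the diagonal projection onto $H_{j,h}$, and let $S_j=\operatorname{diag}(1,2,\ldots,2L_j)$. Put
\[
\Sigma_j=\sum_{a\in H_{j,1},\ a'\in H_{j,2}}(e_a+e_{a'})(e_a+e_{a'})^T,\qquad\Sigma=\Sigma_1\kr\cdots\kr\Sigma_m .
\]
A \emph{box} is a set $\prod_j\{a_j,a_j'\}$ with $a_j\in H_{j,1}$ and $a_j'\in H_{j,2}$. There are $\prod_jL_j^2$ boxes, and $\Sigma$ is the sum of $\beta\beta^T$ over their indicator vectors $\beta$.

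For each link $e$ and each $v\in e$, we define a Kronecker product $\Lambda_{e,v}$. Its $j$-th factor maps $\C^{2L_j}$ into block $e$ of mode $j$. All factors are $\iota_1$, with the following exceptions.
\begin{itemize}
\item If $e=\{u,v\}\in E$, ordered arbitrarily, then $\Lambda_{e,v}$ has the factor $\iota_2$ in modes $1$ and $2$.
\item If $e=\{u,v\}$ with $u\in U_{j,h}$ and $v\in U_{j,h}'$, then the factors of $\Lambda_{e,u}$ and $\Lambda_{e,v}$ in mode $j$ are $\iota_1P_{j,h}$ and $\iota_1S_jP_{j,h}$, respectively. In addition, $\Lambda_{e,v}$ has the factor $\iota_2$ in one fixed mode $j'\ne j$.
\end{itemize}
For $z=(z_v)_{v\in V}$ with $z_v\in\C^{2L_1}\otimes\cdots\otimes\C^{2L_m}$, define
\[
(\Lambda z)[e]=\sum_{v\in e}\Lambda_{e,v}z_v,\qquad G=\Lambda(K\kr\Sigma)\Lambda^T .
\]
The map $\Lambda$ is injective, because the singletons are links. The blocks of $G$ are
\[
G[e,f]=\sum_{u\in e,\ v\in f}K_{uv}\,\Lambda_{e,u}\Sigma\Lambda_{f,v}^T .
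\]
By Lemma~\ref{lem:glue}(i), at most one term is nonzero when $e\ne f$. When $e=f$, only the terms with $u=v$ remain. If there are two, their factors agree outside two modes, in one of which we absorb the scalars. So $G$ is simple.

By Lemma~\ref{lem:glue}(ii), the matrix $K\kr\Sigma$ is a sum of terms $zz^T$ with $z_v=t_v\beta$. Here $t$ comes from a real $E$-decomposition, and $\beta$ is the indicator vector of a box. Every block of $\Lambda z$ is then a real product vector. This is clear for singletons, and for pairs in $E$ one summand vanishes. For pairs in $F_{j,h}$, the vector $P_{j,h}(e_{a_j}+e_{a_j'})$ is an eigenvector of $S_j$, so the two summands have proportional factors in all modes except $j'$. Thus $G$ is block separable over $\R$.

\smallskip\noindent\emph{Step 2: pure decompositions.}
Let $G=\sum_\nu w_\nu w_\nu^*$ be any pure decomposition. Since $w_\nu\in\range\Lambda$ and $\Lambda$ is injective, we have
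\[
w_\nu=\Lambda z^\nu,\qquad K\kr\Sigma=\sum_\nu z^\nu(z^\nu)^* .
\]
We claim that every $z^\nu_r$ is supported in a box.

If $\{u,v\}\in E$, then $z_u^\nu=0$ or $z_v^\nu=0$. Otherwise, flattening the corresponding block of $w_\nu$ between mode $1$ and the other modes would give a block diagonal matrix with two nonzero blocks. This is impossible for a product vector.

Let $\varphi$ be any vector with $\varphi^*\Sigma\varphi>0$. The vectors
\[
(\varphi^*\Sigma\varphi)^{-1/2}\,(\varphi^*z_v^\nu)_{v\in V}
\]
then form an $E$-decomposition of $K$. Now fix one $z=z^\nu$. If $\varphi^*z_r\ne0$, then $\varphi^*\Sigma\varphi\ge|\varphi^*z_r|^2>0$, and Lemma~\ref{lem:glue}(iii) applies. It shows that $\varphi$ is not orthogonal to all $z_u$ with $u\in U_k$, nor to all $z_v$ with $v\in U_k'$. Hence, for every $k$,
\begin{equation}\label{eq:span}
z_r\in\Span\{z_u:u\in U_k\}\cap\Span\{z_v:v\in U_k'\}.
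\end{equation}

Fix $k=(j,h)$, and let $P=P_{j,h}$ and $S=S_j$ act in mode $j$. Write $\col(y)\subseteq\C^{2L_j}$ for the span of the mode-$j$ fibers of a tensor $y$. For $u\in U_k$ and $v\in U_k'$, the two summands of the product vector $(\Lambda z)[\{u,v\}]$ occupy disjoint coordinates in mode $j'$. Therefore
\begin{equation}\label{eq:line}
\dim\big(\col(Pz_u)+\col(SPz_v)\big)\le1 .
\end{equation}
Suppose $Pz_r\ne0$. By \eqref{eq:span}, there are $u_0\in U_k$ and $v_0\in U_k'$ with $Pz_{u_0}\ne0$ and $SPz_{v_0}\ne0$. Apply \eqref{eq:line} to all pairs $(u,v_0)$ and $(u_0,v)$. We find one line $\Xi$ that contains all $\col(Pz_u)$ and all $\col(SPz_v)$. By \eqref{eq:span} again,
\[
\col(Pz_r)=\Xi,\qquad S\,\Xi=\col(SPz_r)=\Xi .
\]
Since $S$ has distinct diagonal entries, $\Xi$ is a coordinate axis. So the support of $z_r$ uses at most one index of $H_{j,h}$ in mode $j$. This holds for all $(j,h)$, which proves the claim.

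\smallskip\noindent\emph{Step 3: counting terms.}
Suppose $G$ is a sum of $s$ terms $Y=Q_1\circ\cdots\circ Q_m$ with psd factors. Let $\Phi$ be a left inverse of $\Lambda$ followed by the projection $z\mapsto z_r$. Then $\Phi G\Phi^*=\Sigma$.

Fix a term $Y$. By Lemma~\ref{lem:pure} and Step 2, the vector $\Phi w(x)$ is supported in some box for every $x$ in the vector space $\prod_j\range Q_j$. Being supported in a given box is a polynomial condition on $x$. A complex vector space is not a finite union of proper algebraic subsets, so one box serves for all $x$. The nonzero rows and columns of $\Phi Y\Phi^*$ then lie in this box.

For $a_j\in H_{j,1}$ and $a_j'\in H_{j,2}$, the entry of $\Sigma$ in row $(a_1,\ldots,a_m)$ and column $(a_1',\ldots,a_m')$ equals $1$. The only box that contains both indices is $\prod_j\{a_j,a_j'\}$. So every box must be used by some term, and
\[
\psdrank_\circ(G)\ge\prod_jL_j^2 .
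\]

Theorem~\ref{thm:lift} now gives a nonempty open set of tuples with the stated bound on the psd rank. Linear independence of the three matrices in each mode holds on a dense open subset. There, the matrix flattening of $\bT(\cH)$ between mode $1$ and the other modes has rank three, so $\rank\bT(\cH)=3$.
\end{proof}

\begin{remark}
For $m\ge3$, the Kruskal ranks of the factors in Theorem~\ref{thm:main} add up to $3m\ge2\cdot3+m-1$. By \cite{Kru,SB}, the displayed decomposition is the unique rank decomposition of $\bT(\cH)$. Once the lower bound exceeds three, it cannot be rescaled to a psd decomposition. So the criterion of \cite[Lemma~4.1]{DNY} does not certify these separable tensors, and the length it finds is too small by a factor of order $(n_1\cdots n_m)^2$ for fixed $m$.
\end{remark}

\section{The sharp constant for bounded Kronecker rank}\label{sec:sharp}

If the Kronecker rank may be a larger constant, we can come arbitrarily close to the bound \eqref{eq:cara}. The construction is independent of Sections~\ref{sec:lift} and~\ref{sec:main}. As in \cite{HK}, the decomposition is determined because only finitely many product states can occur and they are linearly independent.

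We use Singer's theorem \cite{Sin}. It says that if $k-1$ is a prime power and $q=k^2-k+1$, then there are $s_1,\ldots,s_k\in\Z_q$ such that every nonzero residue is a difference of two of them.

\begin{theorem}\label{thm:sharp}
For every $m\ge2$ and $\eps>0$, there are numbers $r_0$ and $n_0$ such that, for all $n_1,\ldots,n_m\ge n_0$, some separable $\cH\in\C^{[n_1,\ldots,n_m]}$ satisfies
\[
\rank\bT(\cH)\le r_0,\qquad\psdrank(\cH)\ge(1-\eps)(n_1\cdots n_m)^2 .
\]
\end{theorem}

\begin{proof}
Take $k,q,s_1,\ldots,s_k$ as above, and put $s_0=s_1$. Every residue, including zero, is then $s_a-s_{a'}$ with distinct $a,a'\in\{0,\ldots,k\}$. Let $L_j>k$ be primes, and put
\[
\cG_j=\Z_{L_j}\times\Z_{L_j}\times\Z_q,\qquad\cG=\cG_1\oplus\cdots\oplus\cG_m .
\]
In $\cG_j$, let $v_a=(1,a,0)$ and define
\begin{align*}
X_j&=\{(0,0,s):s\in\Z_q\}\cup\{v_0,\ldots,v_k,(0,1,0)\},\\
Y_j&=X_j\cup\{(t,ta,s_a):t\in\Z_{L_j},\ 0\le a\le k\}.
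\end{align*}
Any two of the vectors $(1,a)$ form a basis of $\Z_{L_j}^2$, so $Y_j-Y_j=\cG_j$.

Read the mode indices cyclically, and index mode $j$ by $D_j=Y_j\cup X_{j-1}\subseteq\cG$. With $d=q+k+2$, we have $|X_j|=d$ and $|D_j|\le(k+1)L_j+2d$. For a character $\chi$ of $\cG$, let $x(\chi)$ be the Kronecker product of the vectors $(\chi(\alpha))_{\alpha\in D_j}$. Define the separable tensor
\begin{equation}\label{eq:char}
\cH=\frac1{|\cG|}\sum_\chi x(\chi)x(\chi)^* .
\end{equation}

\smallskip\noindent\emph{The Kronecker rank.}
The entry of $\cH$ in row $(\alpha_j)$ and column $(\beta_j)$ is $1$ if $\sum_j(\alpha_j-\beta_j)=0$, and it is $0$ otherwise. Let $M_j(\delta)$ be the $0/1$ matrix that indicates $\alpha_j-\beta_j=\delta$. Then
\begin{equation}\label{eq:shifts}
\cH=\sum_{\substack{\delta_j\in D_j-D_j\\ \delta_1+\cdots+\delta_m=0}}M_1(\delta_1)\kr\cdots\kr M_m(\delta_m).
\end{equation}
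Here $\delta_j\in\cG_{j-1}\oplus\cG_j$. Its component in $\cG_{j-1}$ lies in $X_{j-1}-X_{j-1}$, and its component in $\cG_j$ is the negative of that of $\delta_{j+1}$. So the sum has at most $d^{2m}$ terms.

\smallskip\noindent\emph{The psd rank.}
Write $\cH=\sum yy^*$ with nonzero product vectors $y$. Each $y$ lies in the span of the $x(\chi)$, so its entry at $(\alpha_j)$ depends only on $\sum_j\alpha_j$. Suppose that its entry $c$ at $(0,\ldots,0)$ is nonzero, and write $y=c\,y_1\kr\cdots\kr y_m$ with $y_j(0)=1$. Comparing entries with the same sum gives
\[
y_{j+1}(\delta)=y_j(\delta),\qquad y_j(\alpha+\delta)=y_j(\alpha)y_j(\delta)
\]
whenever $\delta\in X_j$ and $\alpha,\alpha+\delta\in Y_j$. Hence $s\mapsto y_j(0,0,s)$ is a character of $\Z_q$, and
\[
y_j(t,ta,s_a)=y_j(v_a)^ty_j(0,0,s_a),\qquad y_j(v_a)^{L_j}=1 .
\]
Moreover $y_j(v_a)=y_j(v_0)\,y_j(0,1,0)^a$, so $y_j(0,1,0)^{L_j}=1$ too. Thus $y_j$ agrees on $Y_j$ with the character
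\[
(t,t',s)\mapsto y_j(v_0)^t\,y_j(0,1,0)^{t'}\,y_j(0,0,s)
\]
of $\cG_j$, and $y_{j+1}$ agrees with it on $X_j$. We conclude that $y=c\,x(\chi)$ for some $\chi$.

The numbers $|c|^2$ add up to a diagonal entry of $\cH$, which is $1$. So the vectors just considered contribute $\prod_j|D_j|$ to the trace. This is the whole trace of $\cH$, and therefore every $y$ is a multiple of some $x(\chi)$.

By Lemma~\ref{lem:pure}, the same holds for all product vectors formed from the ranges of the factors of any term in a psd decomposition. There are finitely many characters, so in a nonzero term these ranges are lines, and the term is a multiple of some $x(\chi)x(\chi)^*$. Every element of $\cG$ has the form $\sum_j(\alpha_j-\beta_j)$ with $\alpha_j,\beta_j\in Y_j$. Since distinct characters are linearly independent, so are the matrices $x(\chi)x(\chi)^*$. By \eqref{eq:char}, all of them must occur, and
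\[
\psdrank(\cH)=|\cG|=\prod_jqL_j^2 .
\]

Finally, choose $k$ with $(q/(k+1)^2)^m>1-\eps$, and put $r_0=d^{2m}$. Let $L_j$ be the largest prime with $(k+1)L_j+2d\le n_j$. By the prime number theorem, $(k+1)L_j/n_j\to1$ as $n_j\to\infty$. Padding each mode with zeros changes neither rank, and gives the required tensor when all $n_j$ are large.
\end{proof}

\begin{example}
The same argument gives small examples. Let $m=2$, let $L\ge3$ be any integer, and take $\cG_j=\Z_L^2$. Let $Y_j$ be the union of the two coordinate axes, and let $X_j=\{(0,0),(1,0),(0,1)\}$. Then $|D_j|=2L+1$, and \eqref{eq:char} has psd rank $L^4$. The terms of \eqref{eq:shifts} are indexed by $(D_1-D_1)\cap(D_2-D_2)$. This set consists of zero, six further elements of each $\cG_j$, and sixteen elements with two nonzero components. The matrices $M_j(\delta)$ have disjoint supports, so the Kronecker rank is $29$. For $L=50$, we obtain a separable tensor in $\C^{[101,101]}$ of Kronecker rank $29$ and psd rank $6{,}250{,}000$.
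\end{example}

\section{Conclusions and discussions}\label{sec:end}

For fixed $m\ge2$ and fixed $r$, consider the separable tensors in $\C^{[n,\ldots,n]}$ of Kronecker rank at most $r$. Their largest psd rank is bounded for $r\le2$, and it has order $n^{2m}$ for every $r\ge3$. Hence the hypothesis of low psd rank in \cite{DNY} cannot be weakened to separability together with a low rank of $\bT(\cH)$, even when the rank decomposition is unique.

Our results concern exact decompositions. The open set in Theorem~\ref{thm:main} comes from a degeneration, and we give no lower bound on its size. The constant $C$ is governed by the graph in Lemma~\ref{lem:unit}, and a smaller matrix with the same property would lower it. Theorem~\ref{thm:sharp} reaches the best leading constant only as the Kronecker rank grows. Two questions remain.

\begin{problem}
Is the largest psd rank of a separable tensor of Kronecker rank three in $\C^{[n,n]}$ equal to $(1-o(1))n^4$? What is the least $n$ for which it exceeds $n^2$?
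\end{problem}

\end{document}
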